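# The exact worst-case bias of approximate Hamiltonian and kinetic Langevin samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huggins and Zou showed that a drift error of size $\epsilon$ moves the equilibrium of a Langevin diffusion by at most $\epsilon/k$ when the target is $k$-strongly log-concave. Their extension to Hamiltonian Monte Carlo needs a contraction estimate and an error that is a gradient. We determine how far that extension can be improved.

We study, in continuous time, kinetic Langevin dynamics with friction $\gamma$ and randomized Hamiltonian Monte Carlo with refreshment rate $2\gamma$. The exact and approximate forces are Lipschitz functions of the position, and their difference has root mean square at most $\epsilon$ under the approximate equilibrium. Over $k$-strongly log-concave targets in all dimensions, the worst-case 2-Wasserstein bias of either sampler is exactly $\epsilon/k$ if $\gamma^2\ge 2k$, and exactly $\epsilon/(\gamma\sqrt{k-\gamma^2/4})$ otherwise.

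In contrast to the diffusion, log-concavity cannot be replaced by a log-Sobolev inequality. There is a family of planar targets with bounded log-Sobolev constants on which arbitrarily small uniform errors bias both samplers by at least $1/3$.

## 1. Introduction

Gradient-based samplers are often run with a cheap substitute for the gradient of the log-density, such as a truncated solver or a learned vector field. The sampler then has the wrong equilibrium, and one wants to know how wrong it can be.

Huggins and Zou [1] answered this for contractive diffusions. For a $k$-strongly log-concave target, their Theorem 3.1 bounds the bias by $\epsilon/k$, and a shifted Gaussian attains the bound. Their Appendix D.1 gives a similar bound for idealized Hamiltonian Monte Carlo. It assumes that the process contracts in Wasserstein distance and that the approximate force is the gradient of another log-density.

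The second assumption hides the effect of momentum. With a gradient error, all of these samplers have the same position equilibrium. An error that is not a gradient can do work around closed orbits and heat the system. The equilibrium is then unknown and depends on the damping.

**Our contributions.** For strongly log-concave targets we remove both assumptions. We bound the bias of the two standard momentum samplers at every damping rate, with no dependence on dimension or smoothness (Theorem 3.1). We construct examples showing that the Wasserstein bound is exact for both samplers at every error level (Theorem 3.2). Thus the constant $1/k$ of [1] survives precisely when $\gamma\ge\sqrt{2k}$. We also construct non-log-concave targets on which the diffusion is stable and both momentum samplers fail (Theorem 6.1).

**Paper outline.** Section 2 defines the samplers, Section 3 states the main results, and Section 4 explains the proofs. Section 5 discusses the choice of damping. Section 6 treats targets that are not log-concave, and Section 7 reviews related work. Full proofs are in the appendices.

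## 2. Momentum samplers and preliminaries

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ and let $b=-\nabla U$. We call $\pi$ *$k$-strongly log-concave* if $\nabla^2U\succeq kI$. Let $\tilde b=b+f$ be the approximate force, and let $\varphi$ be the standard Gaussian law. The approximate sampler $(X_t,V_t)$ has generator
$$\mathcal A\phi=v\cdot\nabla_x\phi+\tilde b(x)\cdot\nabla_v\phi+\mathcal R\phi ,$$
where $\mathcal R$ is one of
$$\mathcal R\phi=\gamma(\Delta_v\phi-v\cdot\nabla_v\phi)\quad\text{(ULD)},\qquad 
\mathcal R\phi=2\gamma\Big(\int\phi(x,v')\,\varphi(dv')-\phi\Big)\quad\text{(HMC)}.$$
The first is underdamped, or kinetic, Langevin dynamics. The second is the randomized Hamiltonian Monte Carlo of [1, 2], with unit mass and refreshment rate $2\gamma$. With this normalization both dissipate kinetic energy at the same rate.

**Assumption 2.A (Regularity conditions).** The fields $b$ and $\tilde b$ are $C^1$ and Lipschitz. The measure $\tilde\mu$ is a stationary law of the approximate sampler and has finite second moments.

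This assumption is in force throughout. The Lipschitz constants never enter our bounds.

Let $\tilde\pi$ be the position marginal of $\tilde\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\tilde\pi)$, and $W_p$ for the $p$-Wasserstein distance. Since $W_1\le W_2$ and $\|f\|\le\|f\|_\infty$, our upper bounds also hold in the norms used in [1].

## 3. Main results

Define
$$\Gamma=\max_{\omega\ge0}\big[(k-\omega^2)^2+\gamma^2\omega^2\big]^{-1/2}
=\begin{cases}1/k,&\gamma^2\ge2k,\\[4pt] \dfrac1{\gamma\sqrt{k-\gamma^2/4}},&\gamma^2<2k.\end{cases}$$
The maximum is attained at $\omega^2=(k-\gamma^2/2)_+$.

**Theorem 3.1 (Error induced by an approximate force).** Let $\pi$ be $k$-strongly log-concave, let Assumption 2.A hold, and suppose $\|f\|\le\epsilon$. For both ULD and HMC, and for every $\gamma>0$,
$$W_2(\pi,\tilde\pi)\le\Gamma\epsilon,\qquad 
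\mathrm{KL}(\tilde\pi\,|\,\pi)\le\max\Big\{\frac1{2k},\frac1{\gamma^2}\Big\}\epsilon^2 .$$

**Theorem 3.2 (Tightness).** Fix $k,\gamma,\epsilon>0$. Take suprema over all dimensions, all $k$-strongly log-concave targets, and all $(\tilde b,\tilde\mu)$ satisfying Assumption 2.A.

1. For each sampler, $\sup_{\|f\|\le\epsilon}W_2(\pi,\tilde\pi)=\Gamma\epsilon$. Dimension two suffices for ULD, and Gaussian targets suffice for HMC.
2. For ULD, $\sup_{\|f\|\le\epsilon}\mathrm{KL}(\tilde\pi\,|\,\pi)=\max\{1/(2k),1/\gamma^2\}\,\epsilon^2$.
3. The supremum of $W_1(\pi,\tilde\pi)/\|f\|_\infty$ over nonzero bounded errors of any size equals $\Gamma$ for ULD. For HMC it lies in $[c\Gamma,\Gamma]$, where $c>0$ is universal. Gaussian targets suffice in both cases.

*Remark 3.3 (Meaning of the constant).* The number $\Gamma$ is the peak gain of the oscillator $\ddot x+\gamma\dot x+kx=f(t)$. So nonlinearity, stiffness, dimension and noise cannot make either sampler more sensitive than one damped spring.

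*Remark 3.4 (The extremal errors).* Below the threshold $\gamma^2=2k$, the errors used in parts 1 and 2 are large on a rarely visited set. In part 3 the ratio is approached as $\|f\|_\infty\to\infty$.

## 4. Overview of analysis techniques

Let $(X,V)\sim\tilde\mu$, and set
$$m(x)=E[V\mid X=x],\qquad \Theta=E|V|^2-d,\qquad \mathcal K=\mathrm{KL}(\tilde\mu\,|\,\tilde\pi\otimes\varphi).$$
Let $T$ be the optimal transport map from $\tilde\pi$ to $\pi$, and put $\xi(x)=x-T(x)$. Then $\|\xi\|=W_2(\pi,\tilde\pi)$.

The balances of energy and entropy give
$$\gamma\Theta=\langle f,m\rangle,\qquad \|m\|^2\le2\mathcal K\le\Theta. \tag{4.1}$$
These relations need no convexity. The last inequality holds because a force that depends only on position preserves phase-space volume.

Following Lu [3], we test the momentum balance against $\xi$. This gives
$$\mathrm{KL}(\tilde\pi\,|\,\pi)+\tfrac k2\|\xi\|^2\le\langle f,\xi\rangle+2\mathcal K,\qquad \langle\xi,m\rangle=0. \tag{4.2}$$
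The error can therefore displace the distribution along $\xi$ or heat it along $m$. These directions are orthogonal, so they share the budget $\epsilon^2$. The best division of the budget gives $\Gamma$.

For the lower bound, the error must push along the velocity while depending only on the position. Circular motion achieves this for ULD. In HMC the refreshments break up circular motion, so we add coordinates whose positions record the past refreshment times.

## 5. Application: the speed–accuracy trade-off

When $\gamma$ is a constant multiple of $\sqrt k$, the exact samplers converge in relative entropy at a rate of order $\sqrt k$, under the smoothness conditions of [3, 4]. The diffusion has rate of order $k$. One might expect the acceleration to cost accuracy when the force is inexact.

Theorem 3.1 shows that at $\gamma=\sqrt{2k}$ it costs nothing in the worst case. The bias is at most $\epsilon/k$, and no method that sees only $\tilde b$ can guarantee less. Indeed, $\tilde b(x)=-kx$ is within $\epsilon$ of the forces of both $N(\pm\epsilon/k,1/k)$, and these laws are $2\epsilon/k$ apart.

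By Theorem 3.2, any smaller damping strictly increases the worst-case $W_2$ bias. The loss is asymptotic to a factor $\sqrt k/\gamma$ as $\gamma\to0$.

## 6. Extension: targets that are not log-concave

Say that $\pi$ has log-Sobolev constant at most $C$ if $\mathrm{KL}(\nu\,|\,\pi)\le\frac C2\,\nu(|\nabla\log(\nu/\pi)|^2)$ for all $\nu$.

For the diffusion $dX_t=\tilde b(X_t)\,dt+\sqrt2\,dW_t$, this condition already gives $W_2(\pi,\tilde\pi)\le C\|f\|$. The reason is that $\nabla\log(\tilde\pi/\pi)$ is the orthogonal projection of $f$ onto gradients in $L^2(\tilde\pi)$ [5], while $W_2^2\le2C\,\mathrm{KL}$ [6]. No bound of this kind holds for momentum samplers.

**Theorem 6.1 (Instability under a log-Sobolev inequality).** There is a universal constant $C_0$ with the following property. For every $\gamma,\epsilon>0$ there exist a smooth radial target on $\mathbb R^2$, with Lipschitz force and log-Sobolev constant at most $C_0$, and a smooth compactly supported error with $\|f\|_\infty\le\epsilon$, such that for both ULD and HMC:

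- a stationary law with finite second moments exists;
- every such law satisfies $W_1(\pi,\tilde\pi)\ge1/3$ and $\sup_B|\pi(B)-\tilde\pi(B)|\ge1/3$.

The target consists of a slab and a narrow spike. The spike has density of order $|x|^{-2}$ over many scales, so it is only marginally bound, and slight heating empties it. The target depends on $\epsilon/\gamma$, and the Lipschitz constant of its force diverges as this ratio tends to zero.

## 7. Discussion

**Related work.** Besides [1], the closest papers are those of Lu [3] and of Monmarché and L. Wang [4]. They pair the momentum with the optimal transport displacement to prove convergence of the exact dynamics. Lemma A.3 is a stationary form of that idea, and the bound $\|m\|^2\le2\mathcal K$ appears in [3]. What we add for the upper bound is the entropy balance under non-gradient forcing and the orthogonal division of the error, which together give the exact constant.

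Contraction and Poisson-equation estimates for ULD [7, 8] lead to perturbation bounds as in [1]. They require the friction to exceed a threshold that grows with the Lipschitz constant of $b$. Non-gradient forcing is studied in [9, 10], where the aims are convergence rates and functional inequalities for the steady state.

Peak gains have been used to measure the robustness of momentum methods in optimization [11]. Heating by non-conservative learned forces has been observed in molecular simulation [12]. The rotating Gibbs measures used in Appendix B are classical.

**Conclusion.** For strongly log-concave targets, the worst-case $W_2$ bias of both samplers is exactly $\Gamma\epsilon$. A log-Sobolev inequality alone gives no stability at all.

Two constants for HMC remain undetermined below the threshold. One is the constant in Theorem 3.2(3). The other is the KL constant, which Theorem 3.2(1) and Talagrand's inequality fix within a factor of two. We have not treated time discretization or stochastic gradients.

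## Appendix A. Proof of Theorem 3.1

We use two standard facts.

First, $\tilde\mu(\mathcal A\phi)=0$ whenever $\phi$ is $C^1$ in $x$ and $C^2$ in $v$, and both $\phi$ and $\mathcal A\phi$ grow at most quadratically. This is Dynkin's formula. Localization is justified by $E\sup_{t\le1}|(X_t,V_t)|^2<\infty$.

Second, suppose $\tilde b(x)+Bx$ is bounded for some positive definite $B$. For small $a>0$, the form
$$Q=x\cdot Bx+|v|^2+a\,x\cdot v \tag{A.1}$$
is positive definite and satisfies $\mathcal AQ\le-cQ+C$. Time averages of the laws then have a limit point, which is a stationary law with finite second moments.

Lemmas A.1 and A.2 do not use convexity.

**Lemma A.1 (Moment identities).** We have $\gamma\Theta=\langle f,m\rangle$. For $\psi\in C^2(\mathbb R^d)$ with bounded Hessian,
$$E[V\cdot\nabla\psi(X)]=0,\qquad E\big[V^\top\nabla^2\psi(X)V+\tilde b(X)\cdot\nabla\psi(X)\big]=0. \tag{A.2}$$

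*Proof.* For both samplers, $\mathcal A(U+|v|^2/2)=f\cdot v+\gamma(d-|v|^2)$. For (A.2), use the test functions $\psi$ and $v\cdot\nabla\psi$, and note that $\mathcal Rv$ is a constant multiple of $v$. ∎

**Lemma A.2 (Entropy balance).** The law $\tilde\mu$ has a density, and $\|m\|^2\le2\mathcal K\le\Theta$.

*Proof. Density.* For ULD, Girsanov's theorem makes the transition laws absolutely continuous with respect to the nondegenerate Gaussian laws obtained when $\tilde b=0$.

For HMC, let $\Phi_t$ be the volume-preserving flow of $\dot x=v$, $\dot v=\tilde b(x)$. Conditioning on the last refreshment gives
$$\tilde\mu=\int_0^\infty2\gamma e^{-2\gamma t}\,(\Phi_t)_\#(\tilde\pi\otimes\varphi)\,dt .$$
The absolutely continuous part of $\tilde\pi$ contributes an absolutely continuous measure for every $t$. There is also $t_0>0$ such that, for $0<t\le t_0$ and every initial position, the position at time $t$ is a bi-Lipschitz function of the initial velocity. The singular mass $\sigma$ of $\tilde\pi$ therefore satisfies $\sigma\le e^{-2\gamma t_0}\sigma$. Hence $\sigma=0$, and $\tilde\mu$ has a density.

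*The bound $2\mathcal K\le\Theta$.* Let $g$ be bounded and continuous, with $\int e^{g(x,v)}\varphi(dv)=1$ for every $x$. Put $F=g-(|v|^2-d)/2$. By the Donsker–Varadhan formula and Jensen's inequality, $\mathcal K$ is at most the supremum of $\tilde\mu(g)$ over such $g$. So it suffices to prove $\tilde\mu(F)\le0$.

Write $h$ for differential entropy. Let $\nu$ have finite entropy and finite second moments, and let $p_x$ be its conditional velocity laws. Gibbs' inequality, applied with the density $e^{g(x,\cdot)}\varphi$, gives
$$h(p_x)\le h(\varphi)-p_x(F).$$
The semigroup $R_s$ generated by $\mathcal R$ satisfies
$$h(p_xR_s)\ge e^{-2\gamma s}h(p_x)+(1-e^{-2\gamma s})h(\varphi).$$
For HMC this is concavity of entropy. For ULD it is the Shannon–Stam inequality $h(\sqrt a\,V+\sqrt{1-a}\,Z)\ge a\,h(V)+(1-a)h(Z)$ for independent $V,Z$ [13]. Since $R_s$ leaves the position unchanged,
$$h(\nu R_s)-h(\nu)\ge(1-e^{-2\gamma s})\,\nu(F).$$

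Now alternate $R_s$ with $\Phi_s$, which preserves entropy. Drive this splitting scheme with the same Brownian motion, or the same refreshments, as the sampler. By Gronwall's inequality it converges to the sampler in mean square as $s\to0$, uniformly over grid times in $[0,t]$. Entropy is upper semicontinuous under $W_2$ convergence. So the laws $\nu_t$ of the sampler satisfy
$$h(\nu_t)-h(\nu_0)\ge2\gamma\int_0^t\nu_s(F)\,ds. \tag{A.3}$$

Take $\nu_0$ to be $\tilde\mu$ conditioned on its density being at most $N$. This event has probability $a_N\to1$, and $h(\nu_0)$ is finite. Stationarity gives $a_N\nu_s\le\tilde\mu$ for all $s$. Hence $h(\nu_t)$ is bounded above in $t$, and $\nu_s(F)\to\tilde\mu(F)$ uniformly in $s$ as $N\to\infty$. Divide (A.3) by $t$, let $t\to\infty$, and then let $N\to\infty$. This gives $\tilde\mu(F)\le0$.

*The bound $\|m\|^2\le2\mathcal K$.* Now let $p_x$ be the conditional velocity laws of $\tilde\mu$. For any Gaussian density $q$,
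$$\mathrm{KL}(p_x\,|\,\varphi)\ge p_x\big(\log(q/\varphi)\big). \tag{A.4}$$
Take $q=N(m(x),I)$ and average over $x$. ∎

**Lemma A.3 (Transport inequality).** If $\pi$ is $k$-strongly log-concave, then (4.2) holds.

*Proof.* We use the theorems of Brenier and McCann [14, Theorems 2.12 and 4.8]. They give $T=\nabla\Psi$ with $\Psi$ convex, and the almost-everywhere Hessian $S$ of $\Psi$ satisfies $\tilde\pi(x)=\pi(T(x))\det S(x)$ for $\tilde\pi$-almost every $x$. Strong convexity then gives
$$\log\frac{\tilde\pi}{\pi}\le\xi\cdot\nabla U-\frac k2|\xi|^2+\log\det S. \tag{A.5}$$

To use (A.2), we regularize $\Psi$. For large $R$, the function $\Psi_R(x)=\inf_y\{\Psi(y)+R|x-y|\}$ is finite, convex and $R$-Lipschitz. It agrees with $\Psi$ near every point where $\Psi$ is differentiable and $|T|<R$. Hence, $\tilde\pi$-almost everywhere, $|\nabla\Psi_R|\le|T|$, and the gradient and Hessian of $\Psi_R$ converge to $T$ and $S$.

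Apply (A.2) to mollifications of $\Psi_R$. Their Hessians are bounded and dominate the mollified almost-everywhere Hessian of $\Psi_R$. Remove the mollification and then let $R\to\infty$. Dominated convergence for the gradients and Fatou's lemma for the Hessians give
$$\langle T,m\rangle=0,\qquad E[V^\top SV]\le-\langle\tilde b,T\rangle .$$
With $\psi=|x|^2/2$, (A.2) gives $\langle x,m\rangle=0$ and $E|V|^2=-\langle\tilde b,x\rangle$. In particular, $\langle\xi,m\rangle=0$.

Finally, take $q=N(0,S(x)^{-1})$ in (A.4). This yields
$$E\log\det S\le2\mathcal K+E[V^\top SV]-E|V|^2\le2\mathcal K+\langle\tilde b,\xi\rangle .$$
Integrate (A.5) and use $\nabla U+\tilde b=f$. ∎

*Proof of Theorem 3.1.* Let $W=\|\xi\|$, which we may assume is positive. Let $\epsilon_1$ and $\epsilon_2$ be the norms of the projections of $f$ onto $\xi$ and $m$. Orthogonality gives $\epsilon_1^2+\epsilon_2^2\le\epsilon^2$.

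By (4.1), $\gamma\Theta\le\epsilon_2\sqrt\Theta$, so $2\mathcal K\le\Theta\le\epsilon_2^2/\gamma^2$. Then (4.2) becomes
$$\mathrm{KL}(\tilde\pi\,|\,\pi)+\tfrac k2W^2\le\epsilon_1W+\epsilon_2^2/\gamma^2 .$$
Since $\epsilon_1W-kW^2/2\le\epsilon_1^2/(2k)$, the KL bound follows.

Talagrand's inequality $\mathrm{KL}(\tilde\pi\,|\,\pi)\ge kW^2/2$ [6] gives $kW^2\le\epsilon_1W+\epsilon_2^2/\gamma^2$. Set $\omega=\epsilon_2/(\gamma W)$. Then $\epsilon_1/W\ge k-\omega^2$, so
$$\epsilon^2/W^2\ge(k-\omega^2)_+^2+\gamma^2\omega^2\ge\Gamma^{-2}. \qquad∎$$

## Appendix B. Lower bounds for kinetic Langevin dynamics

Let $J$ be rotation by a right angle in $\mathbb R^2$.

*Proof of Theorem 3.2(1) and (2) for ULD.* For a smooth positive radial density $\tilde\pi$ and $\omega\ge0$, set
$$\tilde b=\nabla\log\tilde\pi-\omega^2x+\gamma\omega Jx,\qquad \tilde\mu(x,v)=\tilde\pi(x)\,\varphi(v-\omega Jx).$$
The flow with central force $\nabla\log\tilde\pi-\omega^2x$ preserves $\tilde\mu$, because $\log\tilde\mu$ is an affine function of its energy and angular momentum. The rest of the generator is $\gamma(\Delta_v-(v-\omega Jx)\cdot\nabla_v)$, which also preserves $\tilde\mu$. So $\tilde\mu$ is stationary whenever $\tilde b$ is Lipschitz.

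Fix $\theta,t>0$ and let $R\to\infty$. Take
$$U=\tfrac k2|x|^2+\sqrt{1+\theta^2R^2|x|^2},\qquad 
\nu\propto e^{-(\sqrt{1+|x|^2}-R)^2/2},$$
and let $\tilde\pi=(1-p)\pi+p\nu$ with $p=t^2/R^2$. Both $\nabla\log\pi$ and $\nabla\log\nu$ are Lipschitz, and $|\log(\nu/\pi)|$ grows at least linearly at infinity. It follows that $\nabla\log\tilde\pi$ is Lipschitz.

The error $f$ is the convex combination, with weights $(1-p)\pi/\tilde\pi$ and $p\nu/\tilde\pi$, of
$$f_0=-\omega^2x+\gamma\omega Jx\qquad\text{and}\qquad f_1=f_0+\nabla U+\nabla\log\nu .$$
We have $\pi(|x|^2)\to0$, while $|x|-R$ and $\nabla\log\nu$ are bounded in $L^2(\nu)$. Therefore
$$\begin{aligned}
\|f\|^2&\le\pi(|f_0|^2)+p\,\nu(|f_1|^2)\to t^2\big[(k+\theta-\omega^2)^2+\gamma^2\omega^2\big],\\
W_2(\pi,\tilde\pi)&\ge\tilde\pi(|x|^2)^{1/2}-\pi(|x|^2)^{1/2}\to t,\\
\mathrm{KL}(\tilde\pi\,|\,\pi)&\ge p\,\mathrm{KL}(\nu\,|\,\pi)+p\log p+(1-p)\log(1-p)\to t^2(\theta+k/2).
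\end{aligned}$$
Choose $t$ so that the first limit is just below $\epsilon^2$. The three constants are obtained as follows.

- With $\omega^2=(k-\gamma^2/2)_+$ and $\theta\to0$, the $W_2$ lower bound approaches $\Gamma\epsilon$.
- With $\omega=0$ and $\theta\to0$, the KL lower bound approaches $\epsilon^2/(2k)$.
- With $\omega^2=k+\theta$ and $\theta\to\infty$, the KL lower bound approaches $\epsilon^2/\gamma^2$. ∎

If $\gamma^2\ge2k$, the shifted Gaussian of [1] proves all remaining claims of Theorem 3.2, for both samplers. For the rest of this appendix and in Appendix C, assume $\gamma^2<2k$ and put
$$\alpha=\gamma^2/2,\qquad\omega^2=k-\alpha>0,\qquad\text{so that}\quad\alpha^2+\gamma^2\omega^2=\Gamma^{-2}.$$

*Proof of Theorem 3.2(3) for ULD.* Let $\pi=N(0,I_2/k)$. For large $s$, write $(x,v)=(X,V)/s$, $r=|x|$ and $\rho=\sqrt{\delta^2+r^2}$. Take
$$f=s\,(\alpha x+\gamma\omega Jx)/\rho,\qquad\text{so that}\quad\|f\|_\infty=s/\Gamma .$$
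For fixed $s$, Theorem 3.1 bounds $\mathrm{KL}(\tilde\pi\,|\,\pi)$ uniformly in $\delta$. We can therefore choose $\delta=\delta(s)\to0$ so that $E[r^2/\rho^2]\to1$.

Let $\ell=Jx\cdot v$ and $u=\ell/\rho$, so $|u|\le|v|$. By Theorem 3.1 and (4.1), $(r,u)$ is bounded in $L^2$. Pass to a subsequential limit in law as $s\to\infty$. The energy identity, and (A.2) with $\psi=r^2/2$ and $\psi=\rho$, give in the limit
$$Eu^2\le\omega Eu,\qquad kEr^2\le\alpha Er+\omega Eu,\qquad \alpha+E[u^2/r]\le kEr. \tag{B.1}$$
Here we used Fatou's lemma, with $0/0=0$. The last inequality shows that $u=0$ on $\{r=0\}$ and that $p=P(r>0)$ is positive.

Next use a primitive of $\chi\in C_c^1(\mathbb R)$, evaluated at $\ell$, as a test function. Its diffusion term is $O(s^{-2})$, so in the limit
$$E[\chi(ru)\,r(\omega-u)]=0 .$$
This extends to bounded measurable $\chi$. Taking $\chi=1_{(-\infty,0]}$ shows that $u>0$ on $\{r>0\}$. Letting $\chi(\ell)$ increase to $1_{\ell>0}/\ell$ gives $E'[1/u]=1/\omega$, where $E'$ is expectation given $r>0$.

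Jensen's inequality gives $E'u\ge\omega$, and the first part of (B.1) then forces $u=\omega$ on $\{r>0\}$. Let $\bar r=E'r$. The second part gives $k\bar r^2\le\alpha\bar r+\omega^2$, so $\bar r\le1$. The third gives
$$kp\bar r\ge\alpha+p\omega^2/\bar r\ge\alpha+\omega^2p\bar r .$$
Thus $Er=p\bar r\ge1$. It follows that $W_1(\pi,\tilde\pi)\ge E|X|-O(1)\ge s(1-o(1))$. ∎

## Appendix C. Lower bounds for Hamiltonian Monte Carlo

Run the refreshment clock for all $t\in\mathbb R$. The *history* at time $t$ is $\tau=(\tau_0,\tau_1,\dots)$, where $\tau_0$ is the time since the last refreshment and $\tau_1,\tau_2,\dots$ are the earlier gaps. These are independent exponential variables of rate $2\gamma$. Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

Consider two trajectories with forces $-Bx+u_t$ and $-Bx+u'_t$, where $u$ and $u'$ are adapted. Give them the same refreshments, and let $D_t$ be their difference in phase space. The form (A.1) satisfies
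$$\tfrac d{dt}EQ(D_t)\le-c\,EQ(D_t)+C\,E|u_t-u'_t|^2, \tag{C.1}$$
with constants depending only on $B$ and $\gamma$. This has two consequences.

- For $d=1$ and $B=k$, a stationary adapted forcing $u\in L^2$ has a unique stationary square-integrable response $X^0+\mathcal Su$. Here $X^0$ is the unforced solution, and $\mathcal S$ is linear and bounded on $L^2$. The process $y=\mathcal Su$ solves $\ddot y=-ky+u$, with $\dot y$ reset to zero at refreshments.
- An error with a sufficiently small Lipschitz constant gives dynamics that contract exponentially in mean square.

**Lemma C.1 (A resonant forcing).** The supremum of $\|\mathcal Su\|_2/\|u\|_2$ over functions $u$ of the history is at least $\Gamma$.

*Proof.* For $0<\beta\le\gamma$, let $\mathcal D=\partial_t^2-\beta\partial_t+\omega^2$. Define $a_0$ and $a_1$ by
$$\mathcal Da_0=0,\quad a_0(0)=1,\quad a_0'(0)=0;\qquad \mathcal Da_1=e^{-t},\quad a_1(0)=a_1'(0)=0 .$$
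The characteristic roots have real parts below $\gamma$. So these functions and their derivatives, evaluated at $\tau_0$, lie in $L^2$ and depend continuously on $\beta$ there.

Apply the identity $E\phi'(\tau_0)=2\gamma(E\phi(\tau_0)-\phi(0))$ to $\phi=\omega^2a_0^2+a_0'^2$. It gives
$$\omega^2(1-Ea_0^2)=(1-\beta/\gamma)\,Ea_0'^2 .$$
Hence $Ea_0^2<1$ for $\beta<\gamma$, and $Ea_0^2\to1$ as $\beta\uparrow\gamma$.

For $\beta<\gamma$, the series $y=\sum_ja_1(\tau_j)\prod_{i<j}a_0(\tau_i)$ converges in $L^2$. It equals $\mathcal Su$ for
$$u=\alpha y+\beta\dot y+e^{-\tau_0}.$$
Conditioning on $\tau_0$ gives
$$(1-Ea_0^2)\operatorname{Var}y=\operatorname{Var}(a_0\,Ey+a_1).$$
The functions $1,a_0,a_1$ are linearly independent, including at $\beta=\gamma$, as one sees by applying $\mathcal D$. So the right side stays bounded away from zero, and $\|y\|_2\to\infty$ as $\beta\uparrow\gamma$.

Stationarity of $y^2$ and $y\dot y$ gives $E[y\dot y]=0$ and $E\dot y^2=\omega^2Ey^2-E[ye^{-\tau_0}]$. Therefore $\|u\|_2^2/\|y\|_2^2\to\alpha^2+\gamma^2\omega^2=\Gamma^{-2}$. ∎

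**Lemma C.2 (Recording the history).** Let $u\in L^2$ be a function of the history, and let $\eta>0$. There exist a $k$-strongly log-concave Gaussian target in some dimension, a bounded smooth Lipschitz error $f_Y$, and $g\in C_c^\infty$ with the following properties. The approximate HMC process contracts exponentially in mean square, and its stationary position $Y$ satisfies $\|g(Y)-u\|_2\le\eta$. If $|u|\le1$, one can take $|g|\le1$.

*Proof.* Consider a block $y\in\mathbb C=\mathbb R^2$ with exact force $-\sigma^2y$ and approximate force $-\zeta^2y$, where $\zeta=\sigma+i\theta$. Take $\sigma\ge\sqrt k$ rational. Take $\theta>0$ rational and small enough that the block contracts and $E|\cos\zeta\tau_0|^2<1$. If $v_j$ are the refreshed velocities, the stationary position is
$$y=\zeta^{-1}\sum_{j\ge0}v_j\sin(\zeta\tau_j)\prod_{i<j}\cos(\zeta\tau_i).$$
Using $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$ and telescoping,
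$$M_\zeta:=\tfrac12|\zeta|^2E\big[|y|^2\mid\tau\big]
=1+\sum_{j\ge0}(\cosh2\theta\tau_j-1)\prod_{i<j}\big(\cos^2\sigma\tau_i+\sinh^2\theta\tau_i\big).$$

Take countably many copies of each block, all using the same clock. Given $\tau$, the copies are independent. By the law of large numbers, their positions determine every $M_\zeta$ almost surely. They therefore determine the decreasing limits
$$N(\sigma)=\lim_{\theta\downarrow0}\frac{M_\zeta-1}{2\theta^2}
=\sum_{j\ge0}\tau_j^2\prod_{i<j}\cos^2\sigma\tau_i
=\tau_0^2+\cos^2(\sigma\tau_0)\,N_1(\sigma),$$
where $N_1$ is the same series for $(\tau_1,\tau_2,\dots)$.

The variable $N_1(\sigma)$ is independent of $\tau_0$, and its mean is bounded uniformly over $\sigma\ge\sqrt k$. Given $\tau_0$, choose rationals $\sigma_n\ge\sqrt k$ with $\cos\sigma_n\tau_0\to0$. Fatou's lemma then shows that $\inf_\sigma N(\sigma)=\tau_0^2$ almost surely. So the positions determine $\tau_0$. They also determine $N_1$, since almost surely $\cos\sigma\tau_0\ne0$ for every rational $\sigma$. By induction they determine the whole history.

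By martingale convergence, finitely many blocks suffice to approximate $u$ in $L^2$. By density, the approximating function $g$ can be taken in $C_c^\infty$, with $|g|\le1$ if $|u|\le1$.

Finally, replace each block error $(\sigma^2-\zeta^2)y$ by $(\sigma^2-\zeta^2)y/\sqrt{1+|y|^2/R^2}$. This is bounded, and its Lipschitz constant is no larger. By (C.1), the stationary positions converge in $L^2$ to the original ones as $R\to\infty$. ∎

*Proof of Theorem 3.2(1) for HMC.* By the two lemmas and the boundedness of $\mathcal S$, we can choose $Y$ and $g$ so that $\|\mathcal Sg(Y)\|_2/\|g(Y)\|_2$ exceeds any given number below $\Gamma$. We now add a switch that turns the forcing on only rarely.

Add coordinates $x$ and $z$, each with target $N(0,1/k)$. Fix $t>0$, let $s\to\infty$, and put $p=t^2/s^2$ and $a=\sqrt s$. Let
$$\tilde\pi_Z=(1-p)N(0,1/k)+pN(a,1/k),\qquad f_Z(z)=(\log\tilde\pi_Z)'(z)+kz .$$
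Let $\chi$ be smooth and nondecreasing, equal to $0$ below $a/2-1$ and to $1$ above $a/2$. Use the bounded Lipschitz error
$$f(x,y,z)=\big(s\chi(z)g(y),\ \chi(z)f_Y(y),\ f_Z(z)\big).$$
The $z$-block is autonomous and preserves $\tilde\pi_Z\otimes\varphi$. Time averaging gives a stationary law with this marginal. Under it, the second moments of $(X/s,Y)$ and of their velocities are bounded uniformly in $s$.

Start the process from this law, and let $D=\{Z_0\ge a/2+1\}$. Both $D$ and $\{\chi(Z_s)>0\}$ have probability $p(1+o(1))$. The probability that $Z$ crosses $[a/2,a/2+1]$ during $[0,s]$ is at most the expected distance it travels inside that interval. This is at most $se^{-cs}=o(p)$. So, given $D$, we have $\chi(Z)=1$ throughout $[0,s]$ with probability tending to one.

With $\chi\equiv1$, the process $(X/s,Y)$ contracts exponentially in mean square, uniformly in $s$. This follows from (C.1), applied first to $Y$ and then to $X/s$. Given $D$, its initial second moments are $O(1/p)=O(s^2)$. Hence, conditionally on $D$,
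$$(X_s/s,\,Y_s)\ \Rightarrow\ (\mathcal Sg(Y),\,Y).$$

We have $\|f_Z\|^2\le k^2a^2p\to0$ and $\|\chi f_Y\|^2=O(p)$. Therefore $\|f\|\to t\|g(Y)\|_2$.

The $L^2$ norms of a 1-Lipschitz function under two laws differ by at most their $W_2$ distance. Applying this to $(|x|-\sqrt s)_+$ gives
$$\liminf W_2(\pi,\tilde\pi)\ge t\|\mathcal Sg(Y)\|_2 .$$
Take $t$ just below $\epsilon/\|g(Y)\|_2$. ∎

*Proof of Theorem 3.2(3) for HMC.* Let $\vartheta=\sqrt k\,\tau_0$ and $u=\cos\vartheta$. Then
$$k\,\mathcal Su=ky'\cos\vartheta+\tfrac12\vartheta\sin\vartheta,$$
where $y'$, the value of $\mathcal Su$ at the last refreshment, is independent of $\vartheta$. Between consecutive zeros of the sine, the two terms have the same sign on one half of the interval. The variable $\vartheta$ is exponential with rate $2\gamma/\sqrt k<3$. Summing over these half-intervals gives
$$E|\mathcal Su|\ge c/(\gamma\sqrt k)\ge c'\Gamma,$$
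with universal constants.

Approximate $u$ by $g(Y)$ with $|g|\le1$, and use the error $(sg(y),f_Y(y))$. Then $\|f\|_\infty\le s+O(1)$ and $W_1(\pi,\tilde\pi)\ge sE|\mathcal Sg(Y)|-O(1)$. Let $s\to\infty$. ∎

## Appendix D. Proof of Theorem 6.1

We may assume $\epsilon\le\gamma$. For small $\eta>0$, put $\delta=\eta e^{-1/\eta}$, $r=|x|$ and $\rho=\sqrt{\delta^2+r^2}$. Define
$$e^{-U}=e^{-r^2/2}\Big(\frac1\rho+\frac\eta{\rho^2}\Big),\qquad f=\epsilon\,\chi(\rho/\eta)\,\frac{Jx}\rho .$$
Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

The field $\tilde b+x$ is bounded and Lipschitz, so a stationary law with finite second moments exists. Fix any such law for each $\eta$, and let $\eta\to0$. By (4.1), $2\mathcal K\le\Theta\le\epsilon^2/\gamma^2\le1$, so $E|V|^2\le3$. Constants $c$ and $C$ below are universal.

**Step 1: the target.** Under $\pi$, the radius has density
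$$p(r)=Z^{-1}e^{-r^2/2}\,(r/\rho+\eta r/\rho^2).$$
Let $c_*=\int_0^\infty e^{-r^2/2}dr\approx1.253$. Since $r\,dr=\rho\,d\rho$ and $\eta\log(\eta/\delta)=1$,
$$Z\to1+c_*,\qquad\pi(\rho\le\eta)\to\frac1{1+c_*},\qquad\pi(r)\to\frac1{1+c_*}. \tag{D.1}$$

Let $\bar F(r)=\int_r^\infty p$. We claim that $\bar F\sqrt{2\log(1/\bar F)}\le Cp$.

- For $r\ge2$, use $\bar F\le2e^{-r^2/2}/r$ and $p\ge ce^{-r^2/2}$.
- For $\delta\le r\le2$, the left side is bounded and $p\ge c$.
- For $r\le\delta$, we have $1-\bar F\le2rp$ and $p\ge cr$. The left side is at most $\sqrt{2(1-\bar F)}\le Cp$.

The claim says that the function $R$ defined by $\bar F(R(s))=e^{-s^2/2}$ satisfies $R'\le C$. So $\pi$ is the image of the standard planar Gaussian under a $C$-Lipschitz radial map. Its log-Sobolev constant is therefore at most $C^2$.

**Step 2: the excess kinetic energy vanishes.** Put $q=r^2/\rho^2$ and $\theta=\rho/(\rho+\eta)$. Then $rU'=r^2+q(2-\theta)$. On $\{\rho\le1/2\}$ we have $\rho^2\le\theta/2$, and hence
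$$0\le rU'\le2,\qquad 2-rU'\ge2(1-q)+q\theta/2. \tag{D.2}$$
Also, $U\le-2$ implies $\rho\le1/2$, and $U\le\frac12+\log\rho$ when $\rho\le1$.

Define $L>0$ by $5+L+L^2=\log(1/(2\eta))$, so $L\to\infty$. Let $w$ be a mollification of $h\mapsto\min\{1,(-3-h)_+/L\}$, using a kernel supported in $[-1,1]$. Then $0\le-w'\le1/L$, $w$ vanishes on $[-2,\infty)$, and
$$w(h)\ge\min\{1,(-4-h)_+/L\}. \tag{D.3}$$

Use the test function $G(H)$, where $G'=w$ and $H=U+|v|^2/2$. We have $\mathcal AG(H)=w(H)f\cdot v+\mathcal RG(H)$. On the support of $f$, $w(H)=1$ unless $|v|\ge L$. Therefore
$$E[w(H)f\cdot V]\ge\gamma\Theta-3\gamma/L .$$
For both samplers,
$$\mathcal RG(H)\ge\gamma w(U)(2-|v|^2)-2\gamma(1+|v|^2)/L .$$
For ULD, this follows from $\mathcal RG(H)=\gamma w(H)(2-|v|^2)+\gamma w'(H)|v|^2$. For HMC, it follows from $-a^2/(2L)\le G(U+a)-G(U)-w(U)a\le0$ for $a\ge0$. Stationarity now gives
$$\Theta+E[w(U)(2-|V|^2)]\le11/L .$$

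Apply (A.2) to the radial function with gradient $w(U)x$. Since $x\cdot f=0$, (D.2) gives $E[w(U)|V|^2]\le E[w(U)\,rU']+6/L$. Combining the two estimates,
$$\Theta+E[w(U)(2-rU')]\le17/L. \tag{D.4}$$

Both terms on the left are nonnegative. Hence
$$\mathcal K\to0,\qquad E\big[(1-q)1_{\rho\le\eta}\big]\to0. \tag{D.5}$$
Moreover, for $0<n\le L$, on $\{\eta\le\rho\le e^{-5-n}\}$ we have $w(U)\ge n/L$ by (D.3) and $2-rU'\ge1/4$ by (D.2). So (D.4) also gives
$$\tilde\pi(\eta\le\rho\le e^{-5-n})\le68/n. \tag{D.6}$$

**Step 3: the spike empties.** Let $\kappa(h)$ be the positive root of $\kappa+\eta\kappa^2=e^{-h}$. Differentiation gives $|\kappa'|,|\kappa''|\le\kappa$. With $s=(r^2+|v|^2)/2$, the definition of $U$ gives
$$e^{-s}/\rho\le\kappa(H)\le e^{-s/2}/\rho .$$

Take $\phi=(Jx\cdot v)\,\kappa(H)$. The exact Hamiltonian flow conserves $\phi$, so $\mathcal A\phi=f\cdot\nabla_v\phi+\mathcal R\phi$. The bounds on $\kappa$ show that $|\mathcal A\phi|\le C\gamma$. Since $\mathcal R$ preserves $\varphi$, Gaussian integration by parts gives
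$$\int\mathcal A\phi\,d\varphi=\frac{\epsilon\chi(\rho/\eta)}\rho\int(Jx\cdot v)^2\kappa(H)\,\varphi(dv)\ge c\,\epsilon\,q\,1_{\rho\le\eta}.$$
On the other hand, $\tilde\mu(\mathcal A\phi)=0$. Pinsker's inequality therefore yields
$$c\,\epsilon\,E[q1_{\rho\le\eta}]\le C\gamma\sqrt{\mathcal K}.$$
With (D.5), this proves $\tilde\pi(\rho\le\eta)\to0$. By (D.1), the total variation distance has lower limit at least $1/(1+c_*)>0.44$.

**Step 4: the limiting radius.** By (A.2), $Er^2\le E[rU']=E|V|^2\le3$. So the laws of $r$ under $\tilde\pi$ are tight, and $r$ is uniformly integrable. By Step 3 and (D.6), no limit law $\nu$ has an atom at zero.

Let $\psi$ be radial with $\psi'\in C_c^\infty(0,\infty)$. Under $\tilde\pi\otimes\varphi$, the function $v^\top\nabla^2\psi\,v-\Delta\psi$ has mean zero and uniformly bounded small exponential moments. Since $\mathcal K\to0$, the Donsker–Varadhan inequality shows that its mean under $\tilde\mu$ tends to zero.

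Also, $U'\to r+1/r$ locally uniformly on $(0,\infty)$. So (A.2) gives $\nu(\psi''-r\psi')=0$ for all such $\psi$. This identifies $\nu$ as the law with density $e^{-r^2/2}/c_*$, whose mean is $1/c_*$. By (D.1),
$$\liminf_{\eta\to0}W_1(\pi,\tilde\pi)\ge\frac1{c_*}-\frac1{1+c_*}>0.35 .$$
Any sufficiently small $\eta$ proves the theorem. ∎
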